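# Linear Relaxations of Support Vector Machines with the Ramp Loss and the Hard Margin Loss: Tight Size Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

To learn how far cuts and extra variables can strengthen Brooks's integer programs for the support vector machine (SVM) with the ramp loss and the hard margin loss, we determine the worst-case tradeoff between the size and the integrality gap of their linear relaxations. Fix the dimension $d\ge2$ and the degree $p\ge1$ of a polynomial kernel, and let $r=\binom{d+p}{p}-1$, so that $r=d$ for the linear kernel. A relaxation may depend arbitrarily on a training set of $n$ observations. Its gap is the largest amount by which it underestimates the minimum loss of a subsample, where the subsample enters only through the objective. We show that the best gap that can be guaranteed with $R$ inequalities is $\Theta(nR^{-1/r})$, for $R$ between constant multiples of $n$ and $n^r$. In particular, there are training sets for which every linear extended formulation of the convex hull of feasible solutions has $\Omega(n^r)$ inequalities. For the hard margin loss this matches the formulation that lists every classifier. No complexity assumption is used, and all constants depend on $d$ and $p$.

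## 1 Introduction

The ramp loss and the hard margin loss make SVM less sensitive to outliers by capping the error of each observation. Brooks [4] formulates both training problems as quadratic integer programs. Their continuous relaxations are weak, and he strengthens them with *convex hull cuts*, which apply when an observation lies in the convex hull of $d+1$ observations of the other class. In his experiments more than half of the root gap remains after these cuts are added.

One response is to look for better relaxations. Belotti et al. [2] tighten the constants used to linearize the conditional constraints. Santana et al. [17] add combinatorial Benders cuts, and Choi et al. [5] derive conic relaxations. Amaldi et al. [1] study the closely related feasible subsystem polytope. For the linear kernel in fixed dimension, an exact linear formulation of size $O(n^d)$ is obtained by listing all ways in which a hyperplane can divide the data. It is natural to hope that well-chosen cuts and auxiliary variables can do much better.

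The theory of extended formulations, begun by Yannakakis [18], can rule out such improvements. Braun et al. [3] extend it to approximate formulations. Gajarský et al. [9] prove an $n^{\Omega(\sqrt k)}$ bound for the polytope of independent sets of size at most $k$ by embedding a cut polytope, which does not determine the exponent. Kwan et al. [12] construct polytopes with at most $N$ vertices and dimension $N^{o(1)}$ that need $N^{1-o(1)}$ inequalities, but these do not arise from classification. Munteanu et al. [14] study lower bounds on the running time of linear classification. Such bounds concern algorithms, whereas a formulation need not be efficiently constructible. We know of no earlier superlinear bound on formulation size for either loss in fixed dimension.

This paper shows that listing classifiers is optimal in the worst case, up to a constant factor, both for exact formulations and for approximate ones. The result holds for the linear kernel and every polynomial kernel in each fixed dimension $d\ge2$. As is usual for extended formulations, one relaxation must serve a family of objectives, here the losses of all subsamples.

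Several ingredients are classical. Encoding linear equations by points on a few lines goes back to Gajentaan and Overmars [10]. Random dilation modulo 1 is the device used by Erdős [7] for sum-free sets. Combining sunflowers with random colorings is due to Razborov [15], and the last step of our argument is the hyperplane separation bound presented in [16]. The new parts are a family of valid inequalities and an estimate for them (Lemma 6.4) that loses only a constant factor.

Section 2 defines the formulations and their relaxations. Section 3 states the lower bound and proves the matching upper bound. Section 4 constructs the valid inequalities, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

## 2 Formulations

Fix $d\ge2$ and $p\ge1$. Let $\mathcal F$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$. Its dimension is $r+1$, where $r=\binom{d+p}{p}-1\ge2$. Let $\Phi(x)\in\mathbb R^r$ list the nonconstant features of the kernel $(x\cdot x'+1)^p$, so that the functions $w\cdot\Phi+b$ are exactly the members of $\mathcal F$. For $p=1$ we have $\Phi(x)=x$.

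A training set consists of observations $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ for $i\in[n]=\{1,\dots,n\}$. It is in *general position* if no nonzero $f\in\mathcal F$ vanishes at $r+1$ observations.

### 2.1 Ramp Loss and Hard Margin Loss

The ramp loss formulation of [4] is

$$
\begin{array}{ll}
\min & \frac12\|w\|^2+C\sum_{i=1}^n(\xi_i+2z_i)\\
\text{s.t.} & y_i(w\cdot\Phi(x_i)+b)\ge1-\xi_i\quad\text{if }z_i=0,\\
& z_i\in\{0,1\},\quad 0\le\xi_i\le2,\qquad i\in[n].
\end{array}
$$

The hard margin loss formulation fixes $\xi=0$ and minimizes $\frac12\|w\|^2+C\sum_i z_i$. In both cases we write $\ell_i=z_i+\xi_i/2$ for the normalized loss of observation $i$.

If $f\in\mathcal F$ vanishes at no observation, its *error vector* $e\in\{0,1\}^n$ has $e_i=1$ exactly when $y_if(x_i)<0$. Let $\mathcal E$ be the set of error vectors. A large multiple of $f$ gives a feasible solution with $z=e$ and $\xi=0$.

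**Lemma 2.1.** *In every feasible solution of either formulation, $\ell$ is coordinatewise at least some convex combination of error vectors.*

*Proof.* Let $f=w\cdot\Phi+b$, and let $\tau$ be uniform on $(-1,1)$. Almost surely $f-\tau$ vanishes at no observation. If $z_i=0$, it misclassifies observation $i$ only when $y_i\tau>1-\xi_i$, which has probability $\xi_i/2$. If $z_i=1$, then $\ell_i\ge1$. The expected error vector of $f-\tau$ is therefore at most $\ell$. □

In particular, the convex hull cut $\sum(\xi_i+z_i)\ge1$ of [4] remains valid when the coefficients of the $\xi_i$ are halved.

### 2.2 Relaxations

Let $Q$ be a polyhedron in the original variables and any number of auxiliary variables. Its *size* is the number of inequalities that describe it. Equations are not counted, and the coefficients may depend on the training set in any way.

We call $Q$ a *relaxation* if every feasible solution extends to a point of $Q$. We call it a *weak relaxation* if, for each $e\in\mathcal E$, at least one feasible solution with $z=e$ and $\xi=0$ extends to a point of $Q$. Every relaxation is a weak relaxation. So is a big-$M$ linearization with sufficiently large $M$, together with any valid cuts.

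For a subsample $S\subseteq[n]$, let $\operatorname{opt}(S)$ be the minimum of $\sum_{i\in S}\ell_i$ over feasible solutions. By Lemma 2.1 it equals $\min_{e\in\mathcal E}\sum_{i\in S}e_i$ for both losses.

**Definition 2.1.** The *gap* of $Q$ is

$$\max_{S\subseteq[n]}\Big(\operatorname{opt}(S)-\inf_Q\sum_{i\in S}\ell_i\Big).$$

Some variation in the objective is necessary, because for a single $S$ the one inequality $\sum_{i\in S}\ell_i\ge\operatorname{opt}(S)$ is exact. Subsamples arise in cross validation and in the ensembles suggested in [4].

**Remark 2.1.** The projection of a relaxation onto the original variables contains the affine subspace $\{z=\mathbf 1,\ \xi=0\}$. It is therefore invariant under translations of $(w,b)$, and the regularized objective can be minimized over it with $w=0$. Thus the margin term contributes nothing to the bound given by a relaxation, while it can only increase the true optimum. For relaxations, our lower bound holds for the regularized objective as well, multiplied by $C$. Our upper bound concerns the loss term.

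## 3 Size and Integrality Gap

### 3.1 A Lower Bound for All Relaxations

**Theorem 3.1.** *There is $c_1=c_1(d,p)>0$ such that, for all integers $n,R\ge1$ with $R\le(c_1n)^r$, some training set of $n$ observations in general position has the following property. For either loss, every weak relaxation of size at most $R$ has gap at least $c_1nR^{-1/r}$.*

*Proof.* See Section 6.2 of the Appendix. □

This gap is at least 1, so rounding the bound up to an integer does not remove it.

### 3.2 A Matching Relaxation

We use the packing lemma of Haussler [11], in the form given in [13, Lemma 5.14]. Suppose that, for every $s\ge 1$, a subset of $\{0,1\}^n$ has $O(s^r)$ distinct restrictions to any $s$ coordinates. Then for $1\le\alpha\le n$, any collection of its members with pairwise Hamming distances greater than $\alpha$ has $O((n/\alpha)^r)$ elements.

**Theorem 3.2.** *There is $c_2=c_2(d,p)$ such that, for either loss and every $R\ge c_2n$, every training set of $n$ observations has a relaxation of size at most $R$ with gap at most $c_2nR^{-1/r}$. If $R>(c_2n)^r$, the gap can be made zero.*

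*Proof.* A function space of dimension $r+1$ has $O(s^r)$ strict sign patterns on $s$ points [6], so the packing lemma applies to $\mathcal E$. Put $\alpha=\lfloor c_2nR^{-1/r}\rfloor$. Let $\mathcal E'$ be a maximal subset of $\mathcal E$ with pairwise distances greater than $\alpha$. If $c_2$ is large, then $|\mathcal E'|\le R/2$. This follows from the packing lemma when $\alpha\ge1$, and from $|\mathcal E|=O(n^r)$ when $\alpha=0$. Consider the system

$$\ell+s\ge\sum_{e\in\mathcal E'}\lambda_e e,\qquad \sum_{e\in\mathcal E'}\lambda_e=1,\qquad \sum_{i=1}^n s_i\le\alpha,\qquad \lambda\ge0,\quad s\ge0. \tag{1}$$

It has $|\mathcal E'|+2n+1\le R$ inequalities, and it implies $\sum_{i\in S}\ell_i\ge\operatorname{opt}(S)-\alpha$ for every $S$.

To extend a feasible solution to (1), take the convex combination from Lemma 2.1 and replace each error vector by a member of $\mathcal E'$ within distance $\alpha$. Let $s$ be the same convex combination of the coordinatewise absolute differences. □

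### 3.3 The Convex Hull of Feasible Solutions

The *extension complexity* of a polyhedron is the least size of a polyhedron that projects onto it.

**Corollary 3.1.** *Fix $d\ge2$ and $p\ge1$. Over training sets of $n$ observations, the largest extension complexity of the closed convex hull of feasible solutions is $\Theta(n^r)$ for the hard margin loss and $\Omega(n^r)$ for the ramp loss.*

*Proof.* An exact formulation is a relaxation with gap zero, so Theorem 3.1 gives both lower bounds.

For the hard margin loss, the hull is invariant under translations of $(w,b)$, as in Remark 2.1. Raising an entry of $z$ preserves feasibility, so the projection of the hull onto $z$ contains the box $[e,\mathbf 1]$ for each $e\in\mathcal E$. By Lemma 2.1 the hull is therefore described by (1) with $\alpha=0$ and $\mathcal E'=\mathcal E$, together with $z\le\mathbf 1$. □

## 4 Valid Inequalities That Force Large Relaxations

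The training sets of Theorem 3.1 lie along $L$ short curves. A decision boundary that crosses all of them has only $r$ degrees of freedom, so its crossing points satisfy linear relations to first order. Choosing a subsample amounts to offering a reward $h_j(t)$ for crossing curve $j$ at position $t$. This section constructs rewards whose total is at most $L+1$, although small relaxations cannot certify all of these bounds.

Let $L\ge2r-1$. Let $W\subseteq\mathbb R^L$ be an $r$-dimensional subspace, spanned by integer vectors, in which no nonzero vector has $r$ or more zero coordinates. Put $V=W\cap\mathbb Z^L$. Any $r$ coordinates of a vector in $W$ determine the others. Hence there are integers $K\ge D\ge1$ such that every $r$-set $J\subseteq[L]$ and every $i\in[L]$ admit a relation

$$Dv_i=\sum_{j\in J}\lambda_jv_j\quad(v\in W),\qquad \lambda_j\in\mathbb Z,\quad \sum_{j\in J}|\lambda_j|\le K. \tag{2}$$

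These relations define $W$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(x)=\exp(2\pi\mathrm ix)$. For a point $x$ of a torus, $\|x\|$ denotes the largest distance of a coordinate from $0$. The Fejér polynomial

$$\varphi(x)=2\Big|\frac1{8L}\sum_{a=1}^{8L}\chi(ax)\Big|^2$$

has constant term $1/(4L)$, and its Fourier coefficients are nonnegative with sum $\varphi(0)=2$. Fix $\eta>0$ such that $1/\eta$ is an integer, $12LK\eta\le1$, and $\varphi(x)\ge1$ whenever $\|x\|\le K\eta$.

Let $\mathcal I$ be the family of subsets of $[L]$ with at most $r-1$ elements. Put $k=2^{r+1}L$ and $G=(\mathbb T^k)^{\mathcal I}$. A point $x\in G$ has one block $x_I\in\mathbb T^k$ for each $I\in\mathcal I$.

- We call $x$ *small* if $\|x\|\le\eta$.
- We say that $x$ has *color $I$* if $\|Dx_I\|>K\eta$ and $\|x_J\|\le\eta$ for all $J\ne I$.

Color $I$ forces $\|x_I\|>\eta$, so a point has at most one color and a colored point is not small. For $\theta\in G$, $u\in V$, $j\in[L]$ and $t\in\mathbb Z$, define

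$$h_j(t)=\begin{cases}1&\text{if }(t-u_j)\theta\text{ is small},\\[2pt] 1+\dfrac1{L-|I|}&\text{if }(t-u_j)\theta\text{ has color }I\text{ and }j\notin I,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Finally, let $F_{\theta,u}(v)=L+1-\sum_{j=1}^Lh_j(v_j)$.

**Lemma 4.1.** *A sum of at most $L-1$ rewards $h_j(t)$ is at most $L+1$. Moreover, $F_{\theta,u}(v)\ge0$ for all $v\in V$.*

*Proof.* Each reward is at most $1+1/(L-r+1)$, and $L-1\le2(L-r+1)$. This gives the first claim.

For the second, we may now assume that every $h_j(v_j)$ is positive, so that each point $(v_j-u_j)\theta$ is small or colored. Suppose that position $i$ has color $I$. Every position $j$ without that color satisfies $\|(v_j-u_j)\theta_I\|\le\eta$. If there were $r$ such positions, (2) would give $\|D(v_i-u_i)\theta_I\|\le K\eta$, a contradiction. A color that occurs thus occupies at least $L-r+1>L/2$ positions. So at most one color $I$ occurs, and only at positions outside $I$. The rewards then sum to at most $L+1$. □

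**Theorem 4.1.** *There are $\epsilon,c>0$, depending only on $W$, with the following property. Let $U\subseteq V$ be finite and nonempty, and let $\omega_1,\dots,\omega_R$ be nonnegative functions on $U$. Suppose that for every $\theta\in G$ and $u\in U$, the restriction of $F_{\theta,u}+\epsilon$ to $U$ is a nonnegative linear combination of $\omega_1,\dots,\omega_R$. Then $R\ge c|U|$.*

*Proof.* See Section 6.1 of the Appendix. □

The indicator functions of the points of $U$ always suffice, so the theorem is tight up to the constant $c$ for every $U$.

## 5 Discussion

In fixed dimension $d\ge2$, no choice of linear cuts and auxiliary variables improves the worst-case order of the gap achieved by the simple relaxation (1), in the range $c_2n\le R\le(c_1n)^r$. For the linear kernel, reducing the worst-case gap by a factor $t$ multiplies the required size by about $t^d$. For the kernel $(x\cdot x'+1)^p$, the exponent is the rank of the kernel minus one. For example, an exact formulation for the ninth-degree kernel in the plane can require $\Omega(n^{54})$ inequalities.

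The lower bound is asymptotic, its constant is very small, and its training sets are specially constructed. It applies to relaxations fixed before the subsample is chosen. It does not limit branching, conic relaxations, or cuts generated afresh for each objective.

Two questions remain. We do not know whether the full ramp loss hull, which also covers objectives that weight $\xi_i$ and $z_i$ independently, has a formulation of size $O(n^r)$. We also do not know the tradeoff for random training sets, such as the Gaussian samples of [4].

## 6 Appendix

### 6.1 Proof of Theorem 4.1

Throughout this section $\theta$ is uniform on $G$, and implied constants depend only on $W$. For $v\in V$, write $v\theta=(v_j\theta)_{j\in[L]}\in G^L$.

Divide $\mathbb T$ into $2/\eta$ half-open arcs of length $\eta/2$. For $u\in V$, let $N(u)$ be the set of $v\in V$ such that each coordinate of $v\theta$ lies in the same arc as the corresponding coordinate of $u\theta$. Then $F_{\theta,u}=1$ on $N(u)$.

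Let $Z(u)$ be the set of zeros of $F_{\theta,u}$ in $V$. A vector $v\in V$ belongs to $Z(u)$ whenever some $I\in\mathcal I$ satisfies both

$$\|(v_j-u_j)\theta_J\|\le\eta\quad\text{for all }(j,J)\text{ with }J\ne I\text{ or }j\in I, \tag{3}$$

$$\|D(v_j-u_j)\theta_I\|>K\eta\quad\text{for all }j\notin I. \tag{4}$$

For finite $A\subseteq V$ and $\Gamma>0$, define the random variable

$$X_\Gamma(A)=\max_{u\in V}\big(|A\cap N(u)|-\Gamma\,|A\cap Z(u)|\big)^+.$$

It is nonincreasing in $\Gamma$ and subadditive over disjoint unions. We will show that, for a suitable constant $\Gamma$, its expectation is bounded independently of $A$. Lemmas 6.1 and 6.2 reduce the problem to small sets, which Lemma 6.3 handles.

Given a finite set $\mathcal K\subseteq\mathbb Z^L$, call a finite set $P\subseteq V$ with $|P|\ge2$ *$t$-spread* if, for each $\kappa\in\mathcal K$, the form $v\mapsto\kappa\cdot v$ either is constant on $P$ or takes each value at most $|P|/t$ times.

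**Lemma 6.1.** *There are a finite set $\mathcal K$ containing the unit vectors and a constant $\Gamma_1$ such that every $t$-spread set $P$ satisfies $\Pr(X_{\Gamma_1}(P)>0)=O(1/t)$.*

*Proof.* Let $\sigma=k|\mathcal I|$, write $\theta^1,\dots,\theta^\sigma$ for the scalar coordinates of $\theta$, and identify $G^L$ with $(\mathbb T^L)^\sigma$. Put $\beta=\frac12(\eta/4)^{L\sigma}$.

For $I\in\mathcal I$, let $E_I\subseteq G^L$ be the closed set defined by

$$\|x_{j,J}\|\le\eta/4\quad(J\ne I\text{ or }j\in I),\qquad \|Dx_{j,I}\|\ge3K\eta\quad(j\notin I).$$

Let $O_I\supseteq E_I$ be the open set defined in the same way with the bounds $<\eta/2$ and $>2K\eta$. Choose a continuous function between the indicators of $E_I$ and $O_I$, and approximate it uniformly by a real trigonometric polynomial $\psi_I$ so that

$$1_{E_I}-\beta/8\le\psi_I\le1_{O_I}+\beta/8.$$

The frequencies of $\psi_I$ have the form $\boldsymbol\kappa=(\kappa^1,\dots,\kappa^\sigma)$ with $\kappa^a\in\mathbb Z^L$. Let $\mathcal K$ consist of the unit vectors and all the $\kappa^a$ that occur for some $I$.

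Now let $P$ be $t$-spread, and let $I$ be the set of positions at which all its members agree. Since $|P|\ge2$, we have $I\in\mathcal I$. The real span of $P-P$ is a rational subspace, so its image $T$ in $\mathbb T^L$ is a subtorus. Let $x$ be uniform on $T$. For $\kappa\in\mathbb Z^L$, the value $\kappa\cdot x$ is zero if $\kappa$ is constant on $P$, and is uniform on $\mathbb T$ otherwise.

It follows that $x_j=0$ for $j\in I$, and that with probability at least $1-6LK\eta\ge1/2$ we have $\|Dx_j\|\ge3K\eta$ for all $j\notin I$. Also $\Pr(\|x\|\le\eta/4)\ge(\eta/4)^L$. Indeed, $x$ is distributed as the difference of two independent copies, and with at least this probability the copies fall in the same one of $(4/\eta)^L$ boxes of side $\eta/4$. The uniform measure $\nu$ on $T^\sigma$ therefore has $\nu(E_I)\ge\beta$, and $\int\psi_I\,d\nu\ge7\beta/8$.

For $v^0\in P$, expand the average of $\psi_I((v-v^0)\theta)$ over $v\in P$ by frequencies. The frequencies whose components are all constant on $P$ contribute exactly $\int\psi_I\,d\nu$. The others contribute, in absolute value, at most

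$$Y=\sum_{\boldsymbol\kappa}|\widehat\psi_I(\boldsymbol\kappa)|\,\Big|\frac1{|P|}\sum_{v\in P}\chi\Big(\sum_{a=1}^\sigma(\kappa^a\cdot v)\theta^a\Big)\Big|,$$

where the outer sum is over these other frequencies. The variable $Y$ does not depend on $v^0$. The mean square of each inner average is the fraction of pairs in $P\times P$ on which all the $\kappa^a$ agree, which is at most $1/t$. Thus $\mathbb EY^2=O(1/t)$, and $Y\le\beta/4$ except with probability $O(1/t)$.

Suppose that $Y\le\beta/4$ and that $v^0\in P\cap N(u)$ for some $u$. The fraction of $v\in P$ with $(v-v^0)\theta\in O_I$ is at least $7\beta/8-\beta/4-\beta/8=\beta/2$. Since $\|(v^0-u)\theta\|\le\eta/2$ and $D\le K$, each such $v$ satisfies (3) and (4). Hence $|P\cap Z(u)|\ge\beta|P|/2$ whenever $P$ meets $N(u)$. Take $\Gamma_1=2/\beta$. □

**Lemma 6.2.** *For every finite $A\subseteq V$ and integer $t\ge2$, there is a nonrandom $A'\subseteq A$ with $|A'|\le(t|\mathcal K|)^{2^r-1}$ and $\Pr(X_{\Gamma_1}(A\setminus A')>0)=O(1/t)$.*

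*Proof.* Put $\mu_i=(t|\mathcal K|)^{2^i-1}$ and $t_i=t\mu_i$, so that $\mu_{i+1}=\mu_it_i|\mathcal K|$. At stage $i$ we maintain at most $\mu_i$ disjoint subsets of $A$, each of affine dimension at most $r-i$. Stage 0 has the single set $A$.

Consider a set $B$ at a stage $i<r$. If $|B|\le1$, pass it to the next stage. Otherwise let $\mathcal K(B)$ be the set of forms in $\mathcal K$ that are nonconstant on $B$. It is nonempty because $\mathcal K$ contains the unit vectors. Call a subset of $B$ *separated* if every form in $\mathcal K(B)$ is injective on it. Remove disjoint separated subsets of size $t_i$ for as long as possible. Their union, if nonempty, is $t_i$-spread.

A maximal separated subset of the remainder has fewer than $t_i$ members. Each remaining vector agrees with one of these members on some form in $\mathcal K(B)$. The remainder thus splits into at most $t_i|\mathcal K|$ sets, each of smaller affine dimension than $B$. Pass these to stage $i+1$.

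The sets at stage $r$ have at most one element each, and we let $A'$ be their union. Then $A\setminus A'$ is a disjoint union of spread sets, with at most $\mu_i$ of them coming from stage $i$. By Lemma 6.1 and subadditivity, the probability in question is $O(\sum_{i<r}\mu_i/t_i)=O(1/t)$. □

**Lemma 6.3.** *For every finite $A\subseteq V$ and integer $s\ge2$,*

$$\Pr\big(X_{2|\mathcal I|}(A)>L!\,s^L\big)=O(|A|s^{-k}).$$

*Proof.* An *$I$-sunflower* is a set of $s$ vectors of $V$, any two of which agree exactly at the positions in $I$. Necessarily $I\in\mathcal I$. The Erdős–Rado lemma [8] says that among more than $L!(s-1)^L$ distinct sets of size $L$, there are $s$ whose pairwise intersections all coincide. Applied to the sets $\{(j,v_j):j\in[L]\}$, it shows that any set of more than $L!\,s^L$ vectors of $V$ contains a sunflower.

Fix $I$, and condition on the blocks $\theta_J$ with $J\ne I$. Put $v,v'\in A$ in the same *$I$-class* if they agree on $I$ and, for every $J\ne I$, corresponding coordinates of $v\theta_J$ and $v'\theta_J$ lie in the same arcs. In each class, select by a fixed rule a largest family of disjoint $I$-sunflowers. The selection does not depend on $\theta_I$.

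Call a selected sunflower *bad* if, for some $j\notin I$ and $\zeta\in\mathbb T^k$, more than $s/(2L)$ of its members satisfy $\|Dv_j\theta_I-\zeta\|\le K\eta$. In that case, for each coordinate $\vartheta$ of $\theta_I$ and the corresponding coordinate $\zeta'$ of $\zeta$,

$$\frac1{2L}<\frac1s\sum_v\varphi(Dv_j\vartheta-\zeta')\le\frac1{4L}+\sum_{a\ne0}\widehat\varphi(a)\Big|\frac1s\sum_v\chi(aDv_j\vartheta)\Big|,$$

where $v$ runs over the sunflower. The sum over $a$ does not involve $\zeta$. Its second moment is at most $4/s$, because the integers $v_j$ are distinct. It therefore exceeds $1/(4L)$ with probability at most $64L^2/s$. The $k$ coordinates of $\theta_I$ are independent, so the sunflower is bad with probability at most $L(64L^2/s)^k$.

At most $|A|$ sunflowers are selected for each $I$. Hence, except with probability $O(|A|s^{-k})$, no selected sunflower is bad. Assume this, and fix any $u\in V$.

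Remove disjoint sunflowers from $A\cap N(u)$ until at most $L!\,s^L$ vectors remain. For some $I$, the removed $I$-sunflowers contain at least

$$\big(|A\cap N(u)|-L!\,s^L\big)/|\mathcal I|$$

vectors. Each of these sunflowers lies in one $I$-class. Since the selected families are largest possible, the selected $I$-sunflowers in the classes that meet $N(u)$ contain at least as many vectors.

Every vector in such a class satisfies (3). Taking $\zeta=Du_j\theta_I$ for each $j\notin I$ shows that at least half of each selected $I$-sunflower satisfies (4). Thus $2|\mathcal I|\,|A\cap Z(u)|\ge|A\cap N(u)|-L!\,s^L$. □

**Lemma 6.4.** *Let $\Gamma=\max\{\Gamma_1,2|\mathcal I|\}$. There is a constant $C_0$ such that $\mathbb EX_\Gamma(A)\le C_0$ for every finite $A\subseteq V$.*

*Proof.* Given an integer $s\ge2$, apply Lemma 6.2 with $t=s^{2L}$, and then apply Lemma 6.3 to $A'$. Our choice of $k$ gives $s^k=t^{2^r}$. By subadditivity,

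$$\Pr\big(X_\Gamma(A)>L!\,s^L\big)=O(1/t)+O\big(t^{2^r-1}s^{-k}\big)=O(s^{-2L}).$$

Consequently $\mathbb EX_\Gamma(A)\le L!\,2^L+O\big(\sum_{s\ge2}(s+1)^Ls^{-2L}\big)$. The series converges because $L\ge3$. □

*Proof of Theorem 4.1.* Let $M_0=(2/\eta)^{Lk|\mathcal I|}$ and $\epsilon=1/(2M_0\Gamma)$. Discard any $\omega_i$ that is identically zero, and scale the others to have maximum 1. Since $F_{\theta,u}+\epsilon\le L+2$, every coefficient in a nonnegative representation of this function is at most $L+2$.

Fix $\theta$. The sets $N(u)$ partition $V$ into at most $M_0$ parts, so some $u\in U$ has $|U\cap N(u)|\ge|U|/M_0$. For functions $\omega$ on $U$, define the linear functional

$$\Lambda(\omega)=\sum_{v\in U\cap N(u)}\omega(v)-\Gamma\sum_{v\in U\cap Z(u)}\omega(v).$$

Then $\Lambda(F_{\theta,u}+\epsilon)\ge|U|/M_0-\Gamma\epsilon|U|=|U|/(2M_0)$. On the other hand, $\Lambda(1_A)\le X_\Gamma(A)$ for all $A\subseteq U$. Writing each $\omega_i$ as an integral of the indicators of its level sets gives

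$$\frac{|U|}{2M_0}\le(L+2)\sum_i\int_0^1X_\Gamma\big(\{v\in U:\omega_i(v)>\lambda\}\big)\,d\lambda.$$

This holds for every $\theta$, and the level sets do not depend on $\theta$. Taking expectations and using Lemma 6.4 yields $|U|/(2M_0)\le(L+2)C_0R$. □

### 6.2 Proof of Theorem 3.1

Put $\Delta=(p+1)^d$ and $L=2r\Delta$. In this section $x_1,\dots,x_d$ denote the coordinates on $\mathbb R^d$, and implied constants depend only on $d$ and $p$.

Let $f_0=x_d-x_1^p$. Division by $f_0$ shows that the substitution $x_d=x_1^p$ annihilates only the scalar multiples of $f_0$ in $\mathcal F$. Its image is therefore an $r$-dimensional space of polynomials in $d-1$ variables. The determinant obtained by evaluating a basis of this space at $r$ points is a nonzero polynomial in those points. A finite product of nonzero polynomials is nonzero at some integer point. We can thus fix integer points $a_1,\dots,a_L$ on the surface $f_0=0$ such that

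$$\text{every }f\in\mathcal F\text{ that vanishes at }r\text{ of the points }a_j\text{ is a scalar multiple of }f_0. \tag{5}$$

The space $W=\{(f(a_1),\dots,f(a_L)):f\in\mathcal F\}$ satisfies the assumptions of Section 4. Take $V$, $K$, $\epsilon$ and $c$ from that section.

For an integer $m\ge1$, let $U$ consist of the combinations of a fixed basis of $V$ with coefficients in $[m]$. Then $|U|=m^r$. All entries of vectors in $U$ lie in $[-Hm,Hm]$, for an integer $H$ independent of $m$.

Define the curves

$$\gamma_j(\tau)=a_j+\big(\tau^{p+1},\tau^{(p+1)^2},\dots,\tau^{(p+1)^{d-1}},\tau\big),\qquad j\in[L].$$

If $f\in\mathcal F$ is nonzero, then $f\circ\gamma_j$ is a nonzero polynomial of degree less than $\Delta$. This is because distinct monomials in the expansion of $f$ about $a_j$ become distinct powers of $\tau$. Also, $f_0(\gamma_j(\tau))=\tau+O(\tau^2)$ as $\tau\to0$.

Let $\rho=1/(4K)$ and $\delta>0$. For $j\in[L]$ and each integer $t$ with $|t|\le Hm$, the *pair* $(j,t)$ consists of the point $\gamma_j(\delta(t+\rho))$ with label $+1$ and the point $\gamma_j(\delta(t-\rho))$ with label $-1$. Say that $f$ *meets* the pair if $f\circ\gamma_j$ has a root in $[\delta(t-\rho),\delta(t+\rho)]$. These intervals are disjoint, so a nonzero $f\in\mathcal F$ meets fewer than $\Delta$ pairs on each curve.

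**Lemma 6.5.** *For each $m$ and all sufficiently small $\delta$, the following hold.*

*(i) For each $v\in U$, some $f_v\in\mathcal F$ has the sign of $t\pm\rho-v_j$ at $\gamma_j(\delta(t\pm\rho))$, for every pair $(j,t)$.*

*(ii) If a nonzero $f\in\mathcal F$ meets pairs on at least $r$ curves, then it meets at most one pair on each curve. If it meets a pair $(j,t_j)$ for every $j\in[L]$, then $(t_1,\dots,t_L)\in V$.*

*Proof.* For (i), choose $g\in\mathcal F$ with $g(a_j)=v_j$ for all $j$, and put $f_v=f_0/\delta-g$. Then $f_v(\gamma_j(\delta\tau))\to\tau-v_j$ as $\delta\to0$. There are finitely many signs to check, and none of the limits is zero.

Suppose that (ii) fails along a sequence $\delta\to0$, for polynomials $f_\delta$ of unit coefficient norm. Passing to a subsequence, assume that they all meet the same pairs and converge. The limit vanishes at $r$ of the points $a_j$, so by (5) it equals $\lambda f_0$ with $\lambda\ne0$. The derivative of $f_\delta\circ\gamma_j$ is then $\lambda+o(1)$, uniformly on $|\tau|\le\delta(Hm+1)$. For small $\delta$ there is at most one root in this interval, so at most one pair is met on each curve.

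Suppose also that there is a root $\delta\tau_j$ with $|\tau_j-t_j|\le\rho$ for every $j$. The mean value theorem gives $f_\delta(a_j)=-\delta\tau_j(\lambda+o(1))$. Thus the vector $(-f_\delta(a_j)/(\lambda\delta))_j$ of $W$ is within $\rho+o(1)$ of $(t_j)_j$ in every coordinate. The integer vector $(t_j)_j$ violates each relation (2) by at most $2K(\rho+o(1))<1$. It therefore satisfies all of them and lies in $V$. So (ii) holds for $f_\delta$ when $\delta$ is small, a contradiction. □

Fix such a $\delta$, and let $q$ be a positive multiple of $L!$. Replace each point of each pair by $2q$ copies, and perturb the copies into general position. This gives $4qL(2Hm+1)$ observations. Say that $f$ *splits* a pair if it correctly classifies at least one positive copy and at least one negative copy.

For a sufficiently small perturbation, the signs in Lemma 6.5(i) are preserved, and

$$\text{the pairs split by any one }f\in\mathcal F\text{ are all met by one nonzero member of }\mathcal F. \tag{6}$$

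To see (6), suppose that a given nonempty set of pairs can be split under a sequence of perturbations tending to zero. A limit point of the normalized splitting polynomials is nonnegative at the original positive points of these pairs and nonpositive at their negative points. It therefore meets all of these pairs. There are only finitely many sets of pairs, so (6) follows.

We may add further observations in general position, avoiding the zero sets of the $f_v$. They will belong to none of the subsamples used below.

**Lemma 6.6.** *For this training set and either loss, a weak relaxation of size at most $R$ and gap at most $\epsilon q$ exists only if $R+1\ge cm^r$.*

*Proof.* Fix $\theta\in G$ and $u\in U$, with the rewards $h_j$ of Section 4. Each $qh_j(t)$ is an integer between $0$ and $2q$. Let $S$ contain $qh_j(t)$ positive copies and $qh_j(t)$ negative copies from each pair $(j,t)$.

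A classifier that does not split $(j,t)$ makes at least $qh_j(t)$ errors on the copies of this pair in $S$. We claim that the rewards of the pairs that it does split sum to at most $L+1$. By (6), these pairs are all met by one nonzero polynomial. If they lie on fewer than $r$ curves, their rewards sum to at most $2(r-1)\Delta\le L$. Otherwise, by Lemma 6.5(ii), either there are at most $L-1$ of them or their positions form a vector of $V$. Lemma 4.1 proves the claim in both cases. Hence

$$\operatorname{opt}(S)\ge|S|/2-q(L+1).$$

For $v\in U$, the classifier $f_v$ makes no error on the pairs $(j,v_j)$. It misclassifies exactly half of the chosen copies of every other pair. Its number of errors on $S$ is therefore

$$|S|/2-q(L+1)+qF_{\theta,u}(v). \tag{7}$$

Let $Q$ be a weak relaxation as in the statement. For each $v\in U$, fix a point of $Q$ at which $\ell$ is the error vector of $f_v$. Evaluating the slacks of the inequalities of $Q$ at these points gives at most $R$ nonnegative functions on $U$. They do not depend on $\theta$ or $u$.

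Since the gap is at most $\epsilon q$, the affine function

$$\sum_{i\in S}\ell_i-|S|/2+q(L+1)+\epsilon q$$

is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the slacks and the constant 1. By (7), its value at the point chosen for $v$ is $q(F_{\theta,u}(v)+\epsilon)$. Theorem 4.1 now gives $R+1\ge c|U|=cm^r$. □

*Proof of Theorem 3.1.* Given $n$ and $R$, let $m$ be the least positive integer with $cm^r>R+1$. Then $4L(2Hm+1)\le C_1R^{1/r}$ for a constant $C_1=C_1(d,p)$. Put

$$c_1=\min\Big\{\frac1{C_1L!},\ \frac{\epsilon}{2C_1}\Big\}.$$

The assumption $R\le(c_1n)^r$ gives $nR^{-1/r}/C_1\ge L!$. Let $q$ be the largest multiple of $L!$ not exceeding $nR^{-1/r}/C_1$, so that $q\ge nR^{-1/r}/(2C_1)$.

The construction uses $4qL(2Hm+1)\le n$ observations, and we add others as above to reach exactly $n$. By Lemma 6.6, every weak relaxation of size at most $R$ has gap greater than $\epsilon q\ge c_1nR^{-1/r}$. □
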